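# Lower Bounds for Monotone Game Reductions of Refinement Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement between reactive systems is commonly decided by building a game on pairs of states. For systems with $n$ states and a transition relation of size $m$, the known constructions give a safety game with $O(n^3\cdot m)$ edges for fair simulation with Büchi constraints, and one with $O(m^2)$ edges for alternating simulation. We ask whether smaller games exist. We consider *monotone reductions*, in which the game graph may be designed with unlimited resources but reads the variable part of its input only through terminal vertices. The known constructions are of this kind. For every $\varepsilon>0$ we prove the following, without complexity assumptions. (1) Monotone reductions of fair simulation to safety or reachability games require $n^{5-\varepsilon}$ edges in the worst case. (2) If such a reduction must handle an arbitrary matching relation in place of equality of labels, it requires $n^{3-\varepsilon}\cdot m$ edges, for every $n\le m\le n^2$. (3) Monotone reductions of alternating simulation require $m^{2-\varepsilon}$ edges, even with $O(\log m)$ states, and even if the target is a parity game with any number of priorities.

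## 1 Introduction

**Refinement through games.** A specification simulates an implementation if it can answer every step of the implementation, forever. This is a safety game with $O(n\cdot m)$ edges, and the relation can be computed within that time [HHK95]. *Fair simulation* [HKR97] also requires fair runs to be answered by fair runs. *Alternating simulation* [AHKV98] compares the powers of an agent in two multi-agent systems.

Chatterjee, Chaubal and Kamath [CCK12] compute both relations by reduction to games. For fair simulation with Büchi constraints they obtain time $O(n^3\cdot m)$, a bound also obtained for Büchi automata in [EWS05]. Their game has three priorities and is solved with progress measures [Jur00], which amounts to solving a safety game with an additional counter [BJW02]. For alternating simulation they construct a safety game with $O(m^2)$ edges.

**Monotone reductions.** These games have a common form. The graph is laid out in advance, and the input only decides whether a move is available or whether two states match. Each such decision can be delegated to a terminal vertex. We call any game of this form a monotone reduction. It need not be a product of the two systems, and it need not be efficiently constructible. Safety games are solved in linear time, so a smaller and efficiently constructible reduction to safety games would give a faster algorithm.

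**Previous lower bounds.** Ordinary simulation needs essentially quadratic time under the Strong Exponential Time Hypothesis [GM24], and computing it is as hard as Boolean matrix multiplication [CR16]. These results do not account for the extra cost of fairness or alternation. Lower bounds for universal trees and separating automata [Fij18, CDF+19] apply to specific ways of solving parity games, such as taking a product with an automaton that reads the play. Games with terminals correspond to monotone circuits with cycles [Pau18]. For least-fixpoint circuits, a nearly cubic lower bound is known for triangle detection [Kar93, CO25]. We know of no earlier lower bound matching either bound of [CCK12].

**Our contributions.** We show that, among monotone reductions, the worst-case exponents of both constructions are optimal. Fix any $\varepsilon>0$.

1. *Fair simulation.* Monotone reductions to safety or reachability games need $n^{5-\varepsilon}$ edges on systems with $n$ states. This matches $O(n^3\cdot m)$ at $m=n^2$. If the reduction must work for every matching relation between states, as the known one does, then $n^{3-\varepsilon}\cdot m$ edges are needed at every density (Theorem 4). Thus Büchi fairness increases the size of safety games by a factor of almost $n^2$.

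2. *Alternating simulation.* Suppose Agent 1 has $a$ actions, Agent 2 has $O(\log a)$ actions, and $C\log a\le n\le a^{1/\varepsilon}$ for a suitable constant $C$. Then monotone reductions to parity games need $n^2a^{2-\varepsilon}$ edges, whatever the number of priorities (Theorem 5). The game of [CCK12] has $O(n^2a^2\log a)$ edges for these parameters.

These are bounds on the size of games. They do not bound the running time of arbitrary algorithms.

Both proofs use the approximation method with sunflowers [Raz85, AB87]; the second uses the robust form of [Ros14]. We apply the method to nested chains of approximators, in the spirit of its extension to monotone real circuits [Pud97]. The first proof also extracts a prover–adversary game from a monotone computation, as lifting theorems do [GGKS18]. Its adversary moves on wide cycles of coprime lengths, an idea taken from the compressed constructions of [GLNS23, dRF+25]. The point specific to our setting is to prove that the cost of one pass over the product game and the range of the counter *multiply*.

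## 2 Definitions

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

**Definition 1 (Fair simulation).** A *fair transition system* (fair TS) $K$ has states $W$, an initial state, a total transition relation, a labeling $L$, and a Büchi set $F\subseteq W$. A run is *fair* if it visits $F$ infinitely often. Given $K$ and $K'$, a play starts at the initial states. In each round player 1 takes a transition of $K$, and then player 2 takes a transition of $K'$.

States $w,w'$ *match* if $L(w)=L'(w')$. Player 2 wins if the initial states match and, provided the run of $K$ is fair, the run of $K'$ is fair and the states match after every round. We say that $K'$ *fairly simulates* $K$ if player 2 has a winning strategy. In the version with a *matching relation*, an arbitrary given subset of $W\times W'$ specifies which states match.

**Definition 2 (Alternating simulation).** In an *alternating transition system* (ATS), Agents 1 and 2 each choose an available action, and the two actions determine the next state. Let $\mathsf{Succ}(w,i)$ be the set of possible next states when Agent 1 plays $i$ at $w$. *Alternating simulation* is the largest relation $\preceq$ such that $w\preceq w'$ implies:

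- $L(w)=L'(w')$;
- for every action $i$ of Agent 1 at $w$ there is an action $j$ of Agent 1 at $w'$ such that every $r'\in\mathsf{Succ}(w',j)$ has some $r\in\mathsf{Succ}(w,i)$ with $r\preceq r'$.

We say that $K'$ simulates $K$ if their initial states are related. With $n$ states, and $a$ and $b$ actions for the two agents, the transition relation has size $m=nab$.

**Games with terminals.** A game is a finite directed graph with an initial vertex. A play stops when it reaches a *terminal*, which has a designated winner. Every other vertex belongs to one player, who chooses its successor. Infinite plays are won by player 2 in a *safety game* and by player 1 in a *reachability game*. In a *parity game* they are decided by a parity condition. The *size* of a game is its number of edges.

After deleting unreachable vertices and splitting the others, we may assume that every nonterminal has two successors, possibly equal. The number of vertices is then at most twice the original size plus one.

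**Definition 3 (Frames and monotone reductions).** A *frame* is a pair of systems in which some transitions, actions of Agent 1, or pairs of the matching relation are declared *optional*. Choosing which of them are present gives an *instance*. A frame is *plain* if matching is equality of fixed labels. A *test* is a statement of one of three forms:

- a given optional transition or action of $K$ is absent;
- a given optional transition or action of $K'$ is present;
- a given optional pair matches.

A *monotone reduction* for a frame is a single game in which every terminal either has a fixed winner or carries a test, and in the latter case is won by player 2 exactly when the test is true. For every instance, player 2 must win the game if and only if $K'$ (fairly) simulates $K$.

In this language the known upper bounds read as follows.

**Theorem 1 ([CCK12, Jur00, BJW02]).**

1. *Consider a frame of fair TSs with at most $n$ states and $m$ transitions each, such that in every instance a fair run starts at every state of $K$. It has a monotone reduction to a safety game of size $O(n^3\cdot m)$.*
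2. *A frame of ATSs with parameters $n,a,b$ has a monotone reduction to a safety game of size $O(n^2a^2b)$.*

To obtain these from the games of [CCK12], let the opponent challenge any optional move or match by jumping to its test. For item 1, also count the visits to $F$ since the last visit to $F'$, and let player 2 lose when the count exceeds $n^2$.

We use two further results.

**Theorem 2 (Sunflowers [ER60]).** *Among more than $t!\,r^t$ distinct sets of one common size at most $t$, there are $r$ sets whose pairwise intersections all coincide.*

**Theorem 3 (Progress measures [JL17]; see [Fij18, Theorems 3 and 4]).** *For every parity game graph with $s$ vertices there are a linear order $\mathcal L$ with $2^{O(\log^2 s)}$ elements, least element $\bot$ and greatest element $\top$, and nondecreasing maps $\theta_v:\mathcal L\to\mathcal L$, such that the following holds for every choice of winners at the terminals. Let $\mu$ be the least solution of these equations:*

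- *$\mu(v)=\top$ at terminals won by player 1, and $\mu(v)=\bot$ at the other terminals;*
- *$\mu(v)=\theta_v(\max_u\mu(u))$ at vertices of player 1, and $\mu(v)=\theta_v(\min_u\mu(u))$ at vertices of player 2, where $u$ ranges over the successors of $v$.*

*Then player 1 wins from $v$ if and only if $\mu(v)=\top$.*

## 3 Fair Simulation

We first prove the lower bound for an auxiliary game with two tokens, in which winning may take about $N^2$ rounds. We show that any safety game for it yields a fixed list of vertices that must witness these rounds in order. Witnessing a round requires a vertex that depends on three particular nodes. For randomly placed nodes, a given vertex qualifies with probability about $1/(N^2d)$. Hence the list has length about $N^4d$.

Fix $0<\varepsilon\le1/25$, and put $t=\lceil7/\varepsilon\rceil+1$ and $h=t+1$. Let $\kappa$ be large, let $1\le\sigma\le\kappa$, and put $N=2^\kappa$ and $d=2^\sigma$. In this section $\tilde O$ hides factors polynomial in $\kappa$. Constants and exponents may depend on $\varepsilon$, but not on $\sigma$.

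### 3.1 The Relay Game

**Game construction.** The set $V$ of *nodes* consists of two special nodes $o,o'$ and all triples
$$(\text{window},\ \text{tag},\ \text{copy})\in\{0,1\}^\kappa\times[\lceil N^\varepsilon\rceil]\times[\kappa^3].$$
A pair $(p,q)$ is an *arc* if one of its nodes is special, or if the last $\kappa-\sigma$ bits of the window of $p$ are the first $\kappa-\sigma$ bits of the window of $q$. There are $\tilde O(N^{1+\varepsilon})$ nodes and $\tilde O(N^{1+2\varepsilon}d)$ arcs.

An *input* turns each of the following *switches* on or off: $E_i(p,q)$ for every arc $(p,q)$ and $i\in[h]$, and $G(p,p')$ and $X(p,p')$ for every pair of nodes.

The *relay game* is played by Eve and Adam, with two tokens that start on $o$ and $o'$. A round has two parts.

1. For the first token and then for the second, Adam names some $i\in[h]$, and Eve moves the token from its node $p$ to a node $q$ with $E_i(p,q)$ on. She loses if she cannot.
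2. Let $(p,p')$ be the resulting pair. If $G(p,p')$ is on, Eve wins. Otherwise she loses if $X(p,p')$ is off, and the play continues if it is on.

Adam wins all infinite plays.

**Lemma 1.** *There are two frames of fair TSs with a matching relation, each system having $\tilde O(N^{1+\varepsilon})$ states and $\tilde O(N^{1+2\varepsilon}d)$ transitions, in which every input of the relay game determines an instance as follows.*

1. *In the first frame, each test is true exactly when an associated switch is on, and player 2 wins if and only if Eve wins the relay game.*
2. *In the second frame, each test is true exactly when an associated switch is off, and player 1 wins if and only if Eve wins the relay game.*

*Both frames have $F=W$, and the second also has $F'=W'$.*

The construction is given in the appendix.

A *safety encoding* of the relay game is a game between Eve and Adam with three properties. Eve wins its infinite plays. Every terminal has a fixed winner, or carries a switch and is won by Eve exactly when that switch is on. On every input it has the same winner as the relay game.

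Fix a safety encoding with initial vertex $v_0$, with two successors at every nonterminal, and with $s\le N^6$ vertices.

### 3.2 Approximating a Safety Encoding

**Inputs from colorings.** A *color* is a tuple of $2h$ vectors in $\mathbb F_2^{4ht+1}$, called its $h$ *out-vectors* and $h$ *in-vectors*. The set $Q$ of colors has constant size. Given a coloring $c:V\to Q$, call $(p,p')$ *out-clean* if every out-vector of $p$ is orthogonal to every out-vector of $p'$. Define *in-clean* in the same way. The input $x(c)$ is given by:

- $E_i(p,q)$ is on iff the $i$-th out-vector of $p$ is an in-vector of $q$;
- $G(p,p')$ is on iff $(p,p')$ is in-clean;
- $X(p,p')$ is on iff $(p,p')$ is in-clean or is not out-clean.

Each switch depends only on the colors of its own nodes.

**Lemma 2.** *If $(o,o')$ is not out-clean, then Adam wins the relay game on $x(c)$.*

*Proof.* At a pair that is not out-clean, Adam names the indices of two non-orthogonal out-vectors. If Eve can move both tokens, the new pair is not in-clean, so $G$ is off. Either $X$ is off, or the new pair is again not out-clean. Thus Eve never wins. ∎

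**Terms and closed families.** A *term* is a partial coloring of at most $t$ nodes. Put $r=\kappa^2$. A set of $r$ terms is a *sunflower* with *core* $\gamma$ if they all extend $\gamma$ and their domains are pairwise disjoint outside the domain of $\gamma$. A family of terms is *closed* if it contains every term extending one of its members, and the core of every sunflower of its members. Let $\mathrm{cl}(\mathcal A)$ be the least closed family containing $\mathcal A$.

We define families $\mathcal A_v^\rho$ for all vertices $v$ and all $0\le\rho\le s$.

- For a terminal carrying a switch, $\mathcal A_v^\rho$ consists of the terms that color the nodes of the switch so that it is on.
- For a terminal with a fixed winner, it consists of all terms if Eve wins there, and is empty otherwise.
- For a nonterminal with successors $v',v''$, the family $\mathcal A_v^0$ consists of all terms, and
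$$\mathcal A_v^{\rho}=\begin{cases}\mathrm{cl}(\mathcal A_{v'}^{\rho-1}\cup\mathcal A_{v''}^{\rho-1})&\text{if $v$ belongs to Eve,}\\ \mathrm{cl}(\mathcal A_{v'}^{\rho-1}\cap\mathcal A_{v''}^{\rho-1})&\text{if $v$ belongs to Adam.}\end{cases}$$

All these families are closed under extension. By induction on $\rho$, we have $\mathcal A_v^0\supseteq\mathcal A_v^1\supseteq\cdots\supseteq\mathcal A_v^s$.

**Lemma 3.** *If a term $\alpha$ colors $o$ and $o'$ so that they are not out-clean, then $\alpha\notin\mathcal A_{v_0}^s$.*

*Proof.* Compute each closure by repeatedly adding a new core together with its extensions. There are $2^{O(\kappa)}$ terms, so $2^{O(\kappa)}$ sunflowers are used in total. Call a coloring *good* if, whenever it extends the core of one of these sunflowers, it also extends one of its $r$ members.

A uniformly random coloring fails to be good with probability at most
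$$2^{O(\kappa)}(1-|Q|^{-t})^r<|Q|^{-t}.$$
Hence some good coloring $c$ extends $\alpha$.

If $c$ extends a member of one of the closures, then it extends a member of the family that was being closed. Induction on $\rho$ now gives the following: if $c$ extends a member of $\mathcal A_v^\rho$, then on $x(c)$ Eve can avoid losing terminals for $\rho$ moves from $v$. Surviving for $s$ moves implies winning. So $\alpha\in\mathcal A_{v_0}^s$ would contradict Lemma 2. ∎

Let $J_v$ consist of $o,o'$ and all nodes colored by a minimal member of some $\mathcal A_v^\rho$. If $v$ carries a switch, include the nodes of that switch as well. The next bound holds for all $\rho$ together.

**Lemma 4.** *For every vertex $v$ we have $|J_v|=\tilde O(1)$.*

*Proof.* This is clear for terminals. Let $v$ be a nonterminal, and suppose that more than $(t+1)\,t!\,(r|Q|^t)^t$ different domains occur among its minimal terms. By Theorem 2 there are $r|Q|^t$ such domains of equal size with a common pairwise intersection. Choose one minimal term for each. Some $r$ of these terms agree on the intersection. They form a sunflower whose core is a proper subterm of each of them.

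Let $\rho$ be the least index at which one of the $r$ terms is minimal. The families decrease, so $\mathcal A_v^\rho$ contains all $r$ terms. It therefore contains the core, contradicting minimality. ∎

For a nonterminal put $B_v=J_v\cup J_{v'}\cup J_{v''}$, and for a terminal put $B_v=J_v$.

For a term $\beta$ with domain inside $J_v$, the *rank* of $(v,\beta)$ is the least $\rho\le s$ with $\beta\notin\mathcal A_v^\rho$. It is infinite if there is no such $\rho$. List all pairs of finite rank in order of nonincreasing rank:
$$(v_1,\beta_1),\ (v_2,\beta_2),\ \dots,\ (v_M,\beta_M).\tag{1}$$
By Lemma 4, $M=\tilde O(s)$. The list depends only on the encoding.

### 3.3 Planted Inputs

**Two wide cycles.** Take disjoint sets of *points* $A=\mathbb Z_N\times[h]$ and $A'=\mathbb Z_{N+1}\times[h]$. In each set, the points with first coordinate $\ell$ form *layer* $\ell$. There is a *link* from every point of a layer to every point of the next layer. The two points $(0,1)$ are the *origins*.

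Put $D=N(N+1)-1$. A pair $(u,u')\in A\times A'$ is *at time* $\tau\in\{0,\dots,D\}$ if both points lie in layer $\tau$, taken modulo the respective cycle length. Since $N$ and $N+1$ are coprime, every pair is at exactly one time.

An *embedding* is an injective map $\pi:A\cup A'\to V$ that sends the origins to $o$ and $o'$ and sends links to arcs. Its input $x^\pi$ turns on exactly the following switches:

- $E_i(\pi u,\pi\bar u)$, for every link from $u$ to a point $\bar u$ with second coordinate $i$;
- $X(\pi u,\pi u')$, for all $(u,u')\in A\times A'$;
- $G(\pi u,\pi u')$, for all pairs $(u,u')$ at time $D$.

Eve wins the relay game on $x^\pi$ by following the links for $D$ rounds.

**Configurations.** A *trail* of length $\tau\le D-1$ is a sequence of pairs at times $0,1,\dots,\tau$ that starts with the origins. Each of its *steps* consists of a link of $A$ and a link of $A'$.

Let $U$ be a set of at most $t$ points. A *configuration on $U$* consists of a trail and a vector in $\mathbb F_2^{4ht+1}$ for every link incident with $U$, subject to three conditions.

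- **(C1)** The vectors on links of $A$ are linearly independent, and so are those on links of $A'$.
- **(C2)** If links $f$ of $A$ and $f'$ of $A'$ both carry vectors, their inner product is 1 exactly when $(f,f')$ is a step of the trail.
- **(C3)** The last pair of the trail is not contained in $U$.

A configuration restricts to a configuration on any subset of $U$.

A configuration also defines a term on $\pi(U)$. The $i$-th out-vector of $\pi u$ is the vector on the link from $u$ to the $i$-th point of the next layer. The in-vectors of $\pi u$ are the vectors on the links entering $u$, ordered in the same way.

**Lemma 5.** *The term of a configuration on $U$ turns on every switch that is on in $x^\pi$ and has its nodes in $\pi(U)$. If $U$ contains the origins, then $(o,o')$ is not out-clean under this term.*

*Proof.* For $E_i$, the vector on the link is the $i$-th out-vector of its tail and an in-vector of its head.

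For $G$, the trail ends before time $D$. By (C2), every pair at time $D$ is therefore in-clean.

For $X$, suppose that $u,u'\in U$ and that their images are not in-clean. By (C2), the pair $(u,u')$ lies on the trail. By (C3) it is not the last pair. A step leaves it, so the images are not out-clean.

Finally, if the origins lie in $U$, then by (C3) a step leaves them. ∎

A set of points *pins* a time $\tau\ge1$ if it meets layer $\tau$ of both cycles and layer $\tau-1$ of at least one cycle.

**Lemma 6.** *Let $U\subseteq U^+$ with $|U^+|\le t$, and take a configuration on $U$ whose trail has length $\tau\le D-2$. There is a configuration on $U^+$ that keeps all existing vectors and whose trail has length at most $\tau+1$. If this length is $\tau+1$ and $\tau\ge1$, then $U^+$ pins $\tau$.*

*Proof.* We first adjust the trail. Let $(u,u')$ be its last pair. If this pair is not contained in $U^+$, keep the trail. Otherwise (C3) shows that one of its points, say $u$, lies in $U^+\setminus U$. There are two cases.

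- Suppose that $\tau\ge1$ and that neither point of the preceding pair lies in $U^+$. Delete the last step. Its link entering $u$ has no endpoint in $U$, and so carries no vector.
- Otherwise, append a pair at time $\tau+1$ with both points outside $U^+$. This is possible because $h>t$. The new link leaving $u$ carries no vector. If $\tau\ge1$, then $U^+$ contains $u$, $u'$ and a point of the preceding pair, so it pins $\tau$.

In every case (C2) still holds for the existing vectors, and (C3) holds for $U^+$.

Now assign the missing vectors one at a time. Each cycle has at most $2ht$ links incident with $U^+$. For a new vector, (C2) imposes at most $2ht$ linear equations, which are independent by (C1). They have at least $2^{2ht+1}$ solutions. At most $2^{2ht}$ of these lie in the span of the vectors already placed on the same cycle. Any other solution preserves (C1). ∎

Call $\pi$ *sparse* if $|\pi^{-1}(B_v)|\le t$ for every vertex $v$.

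**Lemma 7.** *For every sparse embedding $\pi$ there are indices $k_1<k_2<\dots<k_{D-2}$ in the list (1) such that $\pi^{-1}(B_{v_{k_\tau}})$ pins $\tau$ for every $\tau$.*

*Proof.* We walk through the encoding, maintaining the following invariant. Eve wins on $x^\pi$ from the current vertex $v$, and we hold a configuration on $\pi^{-1}(J_v)$ whose term $\beta$ gives $(v,\beta)$ a finite rank $\rho$.

To start, take the trail of length 0 on the empty set, and extend it to $\pi^{-1}(J_{v_0})$ by Lemma 6. The new trail has length 1. The rank is finite by Lemmas 5 and 3.

Under the invariant, $v$ is not a terminal. If it were, Eve would win it on $x^\pi$. Then $\beta$ would belong to every $\mathcal A_v^\rho$, by definition for a fixed winner and by Lemma 5 for a switch. So $v$ is a nonterminal and $\rho\ge1$.

As long as the trail has length at most $D-2$, we proceed as follows. Extend the configuration to $\pi^{-1}(B_v)$ by Lemma 6, and let $\alpha$ be its term. Then $\alpha\notin\mathcal A_v^\rho$. Indeed, a minimal member contained in $\alpha$ would have its domain in $J_v$, and hence be contained in $\beta$.

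- If $v$ belongs to Eve, then $\alpha$ lies in neither $\mathcal A_{v'}^{\rho-1}$ nor $\mathcal A_{v''}^{\rho-1}$. Move to a successor from which Eve wins on $x^\pi$.
- If $v$ belongs to Adam, then $\alpha$ is missing from one of these two families. Move to the corresponding successor. Eve still wins from there.

Restrict the configuration to the preimage of the set $J$ of the new vertex. The families are closed under extension, so the new rank is at most $\rho-1$. The invariant is restored.

The rank cannot decrease forever, so the trail eventually reaches length $D-1$. Since ranks strictly decrease, the pairs visited form a subsequence of (1). The length grows by at most one per move. For $1\le\tau\le D-2$, let $k_\tau$ be the index of the pair at which the length first grows from $\tau$ to $\tau+1$. These indices increase, and Lemma 6 gives the pinning property. ∎

### 3.4 Counting

Cut the list (1) into consecutive *blocks* of $\lceil N^{2-\varepsilon}d\rceil$ entries, with the last block possibly shorter. A block *serves* $\tau$ if $\pi^{-1}(B_v)$ pins $\tau$ for some entry $(v,\beta)$ of the block. Put $y=\lceil9/\varepsilon\rceil$.

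**Lemma 8.** *There is a sparse embedding under which no block serves $(y+4)(\kappa+1)$ consecutive times.*

*Proof.* Choose independent uniform cyclic bit strings of lengths $\sigma N$ and $\sigma(N+1)$, one for each cycle. The window of layer $\ell$ consists of the $\kappa$ bits starting at position $\sigma\ell$. Every point other than the origins receives the window of its layer and an independent uniform tag. Links then become arcs. We check three properties, each of which holds with probability $1-o(1)$.

*Injectivity.* The positions of one window overlap those of at most $2\kappa-2$ others. So any $2\kappa^2$ layers of a cycle include $\kappa$ layers whose windows have disjoint positions. The probability that some window occurs $2\kappa^2$ times in one cycle is therefore at most
$$2N\binom{N+1}{\kappa}N^{-\kappa}=o(1).$$
Outside this event, at most $4h\kappa^2\le\kappa^3$ points share any window. Give them distinct copy numbers. This makes $\pi$ an embedding.

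*Sparsity.* Fix strings for which the preceding bound holds. For each $v$, only $\tilde O(1)$ points have a window that occurs in $B_v$. Each of them independently receives a tag occurring in $B_v$ with probability $\tilde O(N^{-\varepsilon})$. Hence $t-1$ of them land in $B_v$ with probability $\tilde O(N^{-\varepsilon(t-1)})=\tilde O(N^{-7})$. Take a union bound over the $s\le N^6$ vertices. After adding the two origins, every $B_v$ has at most $t$ preimages.

*Blocks.* Call $\tau$ *regular* if neither $\tau$ nor $\tau-1$ gives layer 0 in either cycle. For $\pi^{-1}(B_v)$ to pin a regular time $\tau$, three windows must occur in $B_v$: those of layer $\tau$ in both cycles, and that of layer $\tau-1$ in one cycle. Together these windows read $2\kappa+\sigma$ independent bits. So this necessary condition has probability at most $2|B_v|^3/(N^2d)$.

The probability that the condition holds for some entry of a given block is thus $\tilde O(N^{-\varepsilon})$. This event depends only on positions $\sigma(\tau-1),\dots,\sigma\tau+\kappa-1$ of the two strings.

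In an interval of $(y+4)(\kappa+1)<N$ times, select $y+4$ times spaced $\kappa+1$ apart. At most four are irregular. The events for $y$ regular ones depend on disjoint positions and are independent. They all hold with probability $\tilde O(N^{-\varepsilon y})=\tilde O(N^{-9})$. There are $\tilde O(N^6)$ blocks and $O(N^2)$ intervals, so a union bound completes the proof. ∎

**Proposition 1.** *For all sufficiently large $\kappa$, every safety encoding of the relay game has size at least $N^{4-2\varepsilon}d$.*

*Proof.* If $s>N^6$ there is nothing to prove. Otherwise apply Lemma 7 to the embedding of Lemma 8. Since the indices $k_\tau$ increase, the times whose indices fall in one block are consecutive. Each block therefore accounts for $O(\kappa)$ times, and there are $\Omega(N^2/\kappa)$ blocks. It follows that
$$\tilde O(s)=M=\Omega(N^{4-\varepsilon}d/\kappa).$$
For large $\kappa$ this gives the claim. ∎

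**Theorem 4.** *Let $\varepsilon_0>0$ and let $n$ be sufficiently large. The following hold when the target is a safety game, and also when the target is a reachability game.*

1. *There is a plain frame of fair TSs with at most $n$ states each, for which every monotone reduction has size at least $n^{5-\varepsilon_0}$.*
2. *For every $m$ with $n\le m\le n^2$, there is a frame of fair TSs with a matching relation, with at most $n$ states and $m$ transitions each, for which every monotone reduction has size at least $n^{3-\varepsilon_0}\cdot m$.*

*Proof.* We may assume $\varepsilon_0\le1$. Put $\varepsilon=\varepsilon_0/25$ and $\kappa=\lfloor(1-4\varepsilon)\log n\rfloor$. Let $d$ be the largest power of two not exceeding $\min(N,2m/n)$. Then $d\ge2$ and $d\ge Nm/n^2$. For large $n$, the systems of Lemma 1 have at most $n/2$ states and at most $m$ transitions.

A monotone reduction of the first frame to a safety game gives a safety encoding in which Eve is player 2. A monotone reduction of the second frame to a reachability game gives a safety encoding in which Eve is player 1. In either case Proposition 1 bounds its size from below by
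$$N^{4-2\varepsilon}d\ \ge\ N^{5-2\varepsilon}\,m/n^2\ \ge\ n^{3-22\varepsilon}\,m/32\ \ge\ n^{3-\varepsilon_0}\,m .$$
This proves item 2.

For item 1, take $m=n^2$ and replace the matching relation by transitions, as in [CR16, Theorem 9]. Give all existing states a common label. For each $w\in W$, add to both systems an absorbing Büchi state $w^*$ with a new label of its own. Add the transition $w\to w^*$ to $K$. Add $w'\to w^*$ to $K'$ exactly when $w$ and $w'$ match, making this transition optional if the pair was optional.

All runs of $K$ are fair. From a pair $(w,w')$ of old states, moving to $w^*$ wins for player 1 if the pair did not match, and loses otherwise. Every other move must be answered by a move to an old state. So the winner of each instance is unchanged. The new frame is plain and has at most $n$ states per system, and its tests correspond to the old ones. ∎

**Remark 1.** Both frames have $F=W$, so Theorem 1 applies to them and the bound for safety games is tight up to $n^{\varepsilon_0}$. The second frame has no fairness constraint at all, and an acyclic monotone circuit is a special case of a reachability game. Hence monotone circuits for *ordinary* simulation need size $n^{5-o(1)}$. This matches the circuit that unrolls $n^2$ rounds of the basic fixpoint iteration.

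## 4 Alternating Simulation

We now allow parity games with any number of priorities. Theorem 3 turns such a game into a least fixpoint with quasipolynomially many levels. The levels at one vertex form a chain, and we show that this costs only a polylogarithmic factor in the lower bound.

Fix $0<\varepsilon\le1$ and an integer $t\ge3$ with $(2/t)(2+1/\varepsilon)\le\varepsilon/2$. Let $a$ be large and let $C\log a\le n\le a^{1/\varepsilon}$, where $C$ is a sufficiently large constant. In this section $\tilde O$ hides factors polynomial in $\log a$. Put
$$q=t^2,\qquad h=\lceil t\log(na^2)\rceil+2,\qquad k=a^{1-\varepsilon/2}/8 .$$
Let $n_0$ be the power of two in $(n/8,n/4]$.

### 4.1 The Frame

Two functions $[h]\to[q]$ are *apart* if they differ at every argument.

**Lemma 9.** *There are functions $\psi_{w,i}$ for $(w,i)\in[n_0]\times[a]$ and $\varphi_j$ for $j\in[a-1]$, all from $[h]$ to $[q]$, with two properties.*

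1. *Each $\psi_{w,i}$ is apart from $\varphi_j$ for at least $k$ indices $j$.*
2. *There are no $t$ indices $(w,i)$ and $t$ indices $j$ such that all $t^2$ corresponding pairs of functions are apart.*

*Proof.* Choose all values independently and uniformly. A given pair is apart with probability
$$(1-1/q)^h\ge4^{-h/q}\ge\tfrac12(na^2)^{-2/t}\ge\tfrac12a^{-\varepsilon/2}.$$
For a fixed $\psi_{w,i}$ these events are independent over $j$, and their expected number is at least $2k$. By the Chernoff bound and a union bound, item 1 holds with probability $1-o(1)$.

Now fix $t$ functions of each kind and one argument. The $t^2=q$ possible coincidences of values are pairwise independent, and each has probability $1/q$. So some coincidence occurs with probability at least $1-\binom q2/q^2\ge1/2$. All pairs are therefore apart with probability at most $2^{-h}$. Item 2 fails with probability at most $(na^2)^t2^{-h}\le1/4$. ∎

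**Frame construction.** Both systems begin with a complete binary tree with $n_0$ leaves, all of whose states have a common label. Agent 1 chooses the child in $K$, and Agent 2 chooses it in $K'$. Both systems also have an absorbing state for each element of $[h]\times[q]$, labeled by that element.

At leaves $w$ of $K$ and $w'$ of $K'$, the actions $i\in[a]$ and $j\in[a-1]$ of Agent 1 have the successor sets
$$\mathsf{Succ}(w,i)=\{(g,e):e\ne\psi_{w,i}(g)\},\qquad \mathsf{Succ}(w',j)=\{(g,\varphi_j(g)):g\in[h]\}.$$
Each action $j$ at each leaf $w'$ is optional. Every leaf $w'$ also has one permanent action, leading to an absorbing state whose label does not occur in $K$. Each system has at most $n$ states, and Agent 2 needs at most $hq=O(\log a)$ actions.

Describe an instance by the set $z\subseteq[n_0]\times[a-1]$ of *absent* actions. Simulation holds exactly when, for all $w,w'$ and $i$, some action $j$ present at $w'$ satisfies $\mathsf{Succ}(w',j)\subseteq\mathsf{Succ}(w,i)$. Hence it fails exactly when $z$ contains one of the sets
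$$Z_{w,i,w'}=\{(w',j):\varphi_j\text{ and }\psi_{w,i}\text{ are apart}\}.$$
Enumerate these as $Z_1,\dots,Z_P$, where $P=n_0^2a$. By Lemma 9, each has at least $k$ elements, and any $t$ elements lie together in $Z_i$ for at most $t$ indices $i$.

### 4.2 Approximating a Parity Game

Fix a monotone reduction of this frame to a parity game. Let it have initial vertex $v_0$, two successors at every nonterminal, and $s$ vertices. We may assume $s\le(na)^3$. The terminal testing an action $e$ is won by player 1 exactly when $e\in z$. Let $\mu_z$ be the least solution from Theorem 3 for the instance $z$. It is nondecreasing in $z$. Put
$$\eta=\frac{2\ln(2P)}{k},\qquad k'=\frac1{2\eta},\qquad \zeta=\frac1{4s|\mathcal L|(na)^t}.$$
Then $2t\le k'\le k/2$ and $\ln(1/\zeta)=\tilde O(1)$. Let $\mathbf z$ be a random set containing each optional action independently with probability $1-\eta$.

For every vertex $v$ and level $\lambda\in\mathcal L$ we build a family $\mathcal B_v^\lambda$ of sets of optional actions. Start with empty families. Apply the rules below one at a time, closing under supersets after each application, until nothing new can be added.

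- **(R1)** Put $\emptyset$ in $\mathcal B_v^\bot$. Put $\{e\}$ in $\mathcal B_v^\top$ if $v$ tests $e$. Put $\emptyset$ in $\mathcal B_v^\top$ if $v$ is a terminal always won by player 1.
- **(R2)** If $Y\in\mathcal B_v^{\lambda'}$ and $\lambda\le\lambda'$, put $Y$ in $\mathcal B_v^\lambda$.
- **(R3)** Put $Y$ in $\mathcal B_v^{\theta_v(\lambda)}$ if $Y\in\mathcal B_u^\lambda$ for some successor $u$, when $v$ belongs to player 1, or for both successors $u$, when $v$ belongs to player 2.
- **(R4)** If $|Y|<t$ and $\Pr[Y\cup\mathbf z\in\mathcal B_v^\lambda]\ge1-\zeta$, put $Y$ in $\mathcal B_v^\lambda$.

**Lemma 10.** *Every $Z_i$ belongs to $\mathcal B_{v_0}^\top$, and every member of $\mathcal B_{v_0}^\top$ has more than $k/2$ elements.*

*Proof.* Follow the iteration that computes $\mu_z$ from $\bot$. Rules (R1)–(R3) show that $z\in\mathcal B_v^{\mu_z(v)}$ for all $z$ and $v$. This gives the first claim.

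Call $z$ *good* if, at every application of (R4) that added a new set $Y$, the set $Y\cup z$ was already in the family concerned. There are at most $s|\mathcal L|(na)^t$ such applications, so $\mathbf z$ is good with probability at least $3/4$.

For good $z$, every rule preserves the assertion that $Y\in\mathcal B_v^\lambda$ implies $\mu_{Y\cup z}(v)\ge\lambda$. For (R1)–(R3) this follows from the equations for $\mu$. For (R4), apply the assertion to the earlier member $Y\cup z$.

Thus, if $Y\in\mathcal B_{v_0}^\top$, then $Y\cup\mathbf z$ contains some $Z_i$ with probability at least $3/4$. If $|Y|\le k/2$, this probability is at most $P(1-\eta)^{k/2}\le1/2$, a contradiction. ∎

A set is *essential at $v$* if it is a minimal member of some $\mathcal B_v^\lambda$. It is *small* if it has fewer than $t$ elements, and *medium* if its size is between $t$ and $k'$.

**Lemma 11.** *Every vertex $v$ has $\tilde O(1)$ small essential sets. Moreover, there are only $\tilde O(1)$ indices $i$ for which $Z_i$ contains a medium set essential at $v$.*

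*Proof.* Consider a list of $r$ sets essential at $v$, of one of two kinds: distinct small sets of equal size, or medium subsets of $Z_i$ for $r$ different indices $i$. In either case, any $t$ elements lie together in at most $t$ entries. Put $\gamma=1/(6\ln(1/\zeta))$. It suffices to show $r\le t\gamma^{-t}$, so suppose otherwise.

Choose $Y$ maximal among the sets of size at most $t$ that lie in at least $\gamma^{|Y|}r$ entries. Keep only the entries containing $Y$. More than $t$ remain. Hence $|Y|<t$, and $Y$ is a proper subset of every remaining entry. By maximality, each element outside $Y$ lies in at most a $\gamma$ fraction of these entries.

Consider the average, over the remaining entries, of the number of their elements missing from $Y\cup\mathbf z$. It is a sum of independent variables in $[0,\gamma]$, with mean at most $\eta k'=1/2$. By the Chernoff bound it is at least 1 with probability at most $e^{-1/(6\gamma)}=\zeta$. So with probability at least $1-\zeta$, the set $Y\cup\mathbf z$ contains a remaining entry.

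Let $\lambda$ be the least level at which a remaining entry is minimal. By (R2), the family $\mathcal B_v^\lambda$ contains all remaining entries. By (R4) it contains $Y$, contradicting minimality. ∎

**Lemma 12.** *Let $V_i$ be the set of vertices that have a medium essential set contained in $Z_i$. Then $|V_i|\ge k'/\tilde O(1)$ for every $i$.*

*Proof.* Let $Y$ be minimal in $\mathcal B_v^\lambda$, with $|Y|\ge t$. It entered this family by (R2) or (R3). In each family used as a premise of that rule, choose a minimal subset of $Y$, where minimality refers to the final families. The same rule puts the union of these subsets in $\mathcal B_v^\lambda$, so their union is $Y$.

Thus $Y$ is the union of at most two sets essential at $v$ or at its successors. Each of them is either smaller than $Y$ or entered its family earlier. Repeating this decomposition therefore terminates.

By Lemma 10, $Z_i$ contains a set essential at $v_0$ of size greater than $k'$. Decompose it, always following a largest part, until the size is at most $k'$. This gives an essential set $Y\subseteq Z_i$ with $k'/2<|Y|\le k'$.

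Now decompose $Y$ until all parts are small. Each part is essential at a vertex of $V_i$ or at a successor of such a vertex. By Lemma 11, these parts cover at most $3|V_i|\cdot\tilde O(1)$ elements. The bound follows. ∎

**Theorem 5.** *For every $0<\varepsilon\le1$ there is a constant $C$ such that the following holds for all sufficiently large $a$ and all $n$ with $C\log a\le n\le a^{1/\varepsilon}$. There is a plain frame of ATSs, each with at most $n$ states, $a$ actions for Agent 1 and $C\log a$ actions for Agent 2, for which every monotone reduction to a parity game has size at least $n^2a^{2-\varepsilon}$.*

*Proof.* By Lemmas 12 and 11,
$$\frac{Pk'}{\tilde O(1)}\le\sum_{i=1}^P|V_i|\le s\cdot\tilde O(1).$$
Since $P\ge n^2a/64$ and $k'=a^{1-\varepsilon/2}/\tilde O(1)$, we obtain $s\ge n^2a^{2-\varepsilon/2}/\tilde O(1)$. For large $a$ this gives the claim. ∎

**Remark 2.** Here $m=O(na\log a)$, so the bound is at least $m^{2-2\varepsilon}$ for large $a$. Taking $n=\Theta(\log a)$ rules out monotone reductions of size $n^{O(1)}m^{2-\Omega(1)}$. In particular, the $O(n\cdot m)$ size available for ordinary simulation is out of reach. The condition at a pair of leaves is an instance of the Hitting Set problem of [AVW16], but the proof uses no conjecture about that problem.

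## 5 Conclusion

Among monotone reductions, the $O(n^3\cdot m)$ safety game for fair simulation and the $O(m^2)$ game for alternating simulation have optimal worst-case exponents. A polynomial improvement of the first bound therefore has to come from something other than a smaller monotone safety game. For the second bound, even parity objectives do not help.

Three questions are left open by our proofs.

- For sparse systems, Theorem 4 uses a matching relation. We do not know whether it holds with equality of labels.
- Theorem 4 does not cover weak games, which combine safety and reachability components. Each of our hard frames has a small game of the opposite type.
- Theorem 5 gives Agent 2 only logarithmically many actions, so it does not settle the factor $b$ in $O(n^2a^2b)$.

## Technical Details Appendix

**Proof of Lemma 1.** We proceed in two steps.

*Step 1: one graph for each player.* Encode nodes as words of $\lambda=\lceil\log|V|\rceil$ bits. Give Eve and Adam a graph each. A vertex stores a word, a *note* of constant size, and the current phase of the round. The players move alternately, each in their own graph, with Adam first. Whether a move is *legal* depends only on its target and on the opponent's current vertex. A player who cannot move legally loses, as does a player who moves illegally. Adam wins infinite plays.

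The players start at separate initial vertices, with Eve holding $o$ and Adam holding $o'$. There are three kinds of exchange, each consisting of a move by Adam followed by a move by Eve.

- *Advance.* Adam keeps his word and writes a note $i\in[h]$; this is always legal. Eve replaces her word $p$ by $q$ and writes a note $i'$, along an edge that is present exactly when $E_{i'}(p,q)$ is on. Her move is legal iff $i'=i$.
- *Shift.* Adam removes the first bit of his word, stores it as his note, and appends a bit. This is legal iff the appended bit is the first bit of Eve's word. Eve then removes her first bit and appends a bit. This is legal iff the appended bit equals Adam's note.
- *Check.* Both players keep their words. Let Eve hold $p$ and Adam hold $p'$. Adam's move is legal iff $G(p,p')$ is off. Eve's move is legal iff $X(p,p')$ is on.

A round consists of an advance, $\lambda$ shifts, another advance, another $\lambda$ shifts, and a check. Under legal play, $\lambda$ shifts exchange the two words. A round therefore reproduces one round of the relay game, and the two games have the same winner. Each graph has $\tilde O(|V|)=\tilde O(N^{1+\varepsilon})$ vertices and $\tilde O(N^{1+2\varepsilon}d)$ edges.

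*Step 2: fair simulation.* In the first frame Adam is player 1. In the second frame Eve is player 1, and we give her one additional legal idle move at the start.

Let $K$ be the graph of player 1, together with an absorbing state that can be entered from every state, always illegally. Let $K'$ be the graph of player 2, together with an *escape state* $\bar u'$ for each vertex $u'$, a state $\top$, and transitions $u'\to\bar u'\to\top\to\top$. Both transition relations are then total in every instance. Define matching as follows.

- The initial states match, and $\top$ matches every state.
- Otherwise, $(u,u')$ matches iff a move of player 2 to $u'$ is legal when the opponent is at $u$.
- The pair $(u,\bar u')$ matches iff a move of player 1 to $u$ is illegal when the opponent is at $u'$.

Put $F=W$. Put $F'=\{\top\}$ in the first frame and $F'=W'$ in the second.

If player 1 moves illegally, player 2 escapes, reaches $\top$, and wins. After a legal move of player 1, both escaping and replying illegally produce a mismatch. By the choice of $F'$, an infinite legal play is won by Adam. So the fair simulation game has the same winner as the relay game.

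Finally, declare optional exactly those transitions and pairs that depend on a switch. In the first frame, a switch $E_i$ that is on makes transitions of $K'$ present, and a switch $G$ or $X$ that is on makes pairs match. In the second frame, a switch $E_i$ that is off makes transitions of $K$ absent, and a switch $G$ or $X$ that is off makes pairs match. These are the correspondences claimed. ∎
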